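# Unrestricted Mann Iterations for Commuting Families of Asymptotically Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Mann iterations in Hilbert spaces with arbitrary order, powers and step sizes, assuming that the Lipschitz constants of the steps exceed one by a summable amount. Such an iteration converges weakly to a common fixed point for every finite commuting family of asymptotically nonexpansive mappings having one if and only if it does so for rotations of the plane. This gives an explicit series criterion and an Amemiya–Ando theorem for commuting nonlinear mappings. The criterion extends to countable families with uniformly controlled constants in which all but finitely many mappings are affine or regularly used. Without commutativity, we show that Deng's triangular algorithm for countable families can diverge weakly, even for linear isometries.

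## 1. Introduction

The split feasibility problem of Censor and Elfving [1] has led to many algorithms whose constraints are fixed point sets. To handle countably many constraints, Deng [2] proposed visiting the mappings in the triangular order $1;\ 1,2;\ 1,2,3;\dots$ and applying their $m$th powers in the $m$th sweep. Apart from the step involving the linear operator, this is an instance of

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nT_{i_n}^{m_n}x_n. \tag{1}$$

Here a mapping waits longer and longer between visits, and the powers used in neighbouring steps belong to different mappings. The usual proof that $\|x_n-T_ix_n\|\to0$ is therefore unavailable. This raises the question of exactly which orders, powers and step sizes make (1) converge.

We answer this question for finite commuting families of asymptotically nonexpansive mappings with a common fixed point. Write $|t|_{\mathbb T}$ for the distance from $t$ to the nearest integer. Under the usual summability assumption on the Lipschitz constants, (1) converges weakly to a common fixed point for all such families, from all starting points and times, if and only if

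$$\sum_{n:\ i_n=i}\alpha_n(1-\alpha_n)\,|m_n\theta|_{\mathbb T}^2=\infty\qquad\text{for every } i \text{ and every }\theta\notin\mathbb Z. \tag{2}$$

No bound on the waiting times is required. Theorem 9 also allows products of powers of several mappings, averages of such products, and the countable families described in the abstract.

Already for first powers, the result is a nonlinear theorem on unrestricted products. It is not a formal consequence of commutativity, because the steps themselves need not commute. For example, $\min\{x,1\}$ and $\min\{x,2\}$ commute on $\mathbb R$, but their averages with the identity do not. The main tool, Lemma 5, transfers weak convergence from an invariant convex subset to the whole domain. We apply it in an ultrapower, to a subset on which one more of the mappings is affine.

We also treat strict pseudocontractions with mutually invariant fixed point sets (Theorem 11) and countably many commuting uniformly averaged mappings (Theorem 12). Example 13 shows that the weak convergence statement [2, Theorem 10] is false without further hypotheses.

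## 2. Preliminaries

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $F(T)$ is the fixed point set of $T$. We write $\operatorname{aff}F$ for the closed affine hull of $F$.

**Definition 1.** Let $T:C\to C$.

(1) $T$ is *asymptotically nonexpansive* if $T^m$ is $k_m$-Lipschitzian for every $m\ge 1$, where $k_m\geq 1$ and $k_m\to1$.

(2) $T$ is a *$\kappa$-strict pseudocontraction*, $0\le\kappa<1$, if for all $u,v\in C$

$$\|Tu-Tv\|^2\le\|u-v\|^2+\kappa\|(I-T)u-(I-T)v\|^2. \tag{3}$$

In this case $\kappa I+(1-\kappa)T$ is nonexpansive and has the same fixed points.

(3) $T$ is *$\rho$-averaged*, $\rho>0$, if (3) holds with $-\rho$ in place of $\kappa$. The case $\rho=1$ is firm nonexpansiveness.

An order $\{i_n\}$ is *fair* if each index occurs infinitely often. Amemiya and Ando [3] proved weak convergence of products of finitely many orthogonal projections in every fair order. Nonlinear versions, for at most three mappings or under symmetry-type assumptions, are due to Bruck [4] and Dye and Reich [5]. For countable families, Browder [6] used orders in which each index has bounded gaps. Eskandari and Moslehian [7] allow finitely many exceptional indices in the case of orthogonal projections.

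For a single mapping, Reich [8] treated $m_n=1$. The choice $m_n=n$ was studied by Schu [9], Tan and Xu [10], and Kim and Xu [11]. For commuting nonexpansive mappings, Ishikawa [12], Atsushiba and Takahashi [13], and Suzuki [14] obtained convergence of specially designed nested or ergodic schemes.

Some ideas below have earlier sources. Series such as (2) occur in the work of Host, Méla and Parreau [15]. The use of invariant means follows nonlinear ergodic theory [16], and the comparison of averaged steps with orbits is in the spirit of Chernoff's lemma [17].

**Lemma 2** (see [6, 11]). *The fixed point set of an asymptotically nonexpansive $T:C\to C$ is closed and convex. If $T$ is nonexpansive, $x_n\rightharpoonup y$ and $x_n-Tx_n\to0$, then $Ty=y$.*

**Lemma 3** (see [2, Lemma 4]). *If $a_n,\eta_n\ge0$, $\sum\eta_n<\infty$ and $a_{n+1}\le(1+\eta_n)a_n$, then $\{a_n\}$ converges.*

**Lemma 4.** *Let $F\neq\emptyset$ and suppose that $\lim\|x_n-p\|$ exists for every $p\in F$. If all weak cluster points of $\{x_n\}$ lie in $\operatorname{aff}F$, then $\{x_n\}$ converges weakly.*

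*Proof.* For $p,p'\in F$, the sequence $\langle x_n,p-p'\rangle$ converges. The difference of two cluster points is therefore both parallel and orthogonal to $\operatorname{aff}F$. □

We recall the ultrapower $\widetilde H$ of $H$ along a free ultrafilter $\mathcal U$ on $\mathbb N$ (see [18]). It is the Hilbert space of classes $[u_k]$ of bounded sequences, with inner product $\lim_{\mathcal U}\langle u_k,v_k\rangle$. Constant sequences embed $H$ in $\widetilde H$. The orthogonal projection $\pi:\widetilde H\to H$ sends $[u_k]$ to the weak limit of $u_k$ along $\mathcal U$. The classes of bounded sequences in $C$ form a closed convex set $\widetilde C$, and $\pi\widetilde C=C$.

## 3. Main Results

Given mappings $S_n:C\to C$, a *trajectory* is a sequence $\{x_n\}_{n\ge N}$ with $x_{n+1}=S_nx_n$. Both $N\ge1$ and $x_N\in C$ are arbitrary.

**Lemma 5.** *Let $S_n:C\to C$ be $\sqrt{1+\eta_n}$-Lipschitzian, where $\eta_n\ge0$ and $\sum\eta_n<\infty$. Let $F\subset K\subset C$ be nonempty closed convex sets such that each $S_n$ fixes $F$ pointwise and maps $K$ into $K$. Suppose that every trajectory in $K$ converges weakly to a point of $F$. Let $P$ be the metric projection onto $\operatorname{aff}F$. Then every weak cluster point $y$ of a trajectory in $C$ satisfies*

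$$\langle y-Py,\ w-Pw\rangle\le0\qquad(w\in K). \tag{4}$$

*In particular, if $y\in K$, then $y\in\operatorname{aff}F$.*

*Proof.* Translate so that $0\in F$. Then $V=\operatorname{aff}F$ is a subspace, and we must prove $\langle y,w'\rangle\le0$ for $w'=w-Pw$. Let $\{x_n\}$ be the trajectory, and put $M=1+\sup\|x_n\|$, which is finite by Lemma 3.

Fix $\varepsilon>0$. Since $F$ is convex and contains $0$, there are $c>0$ and $q_1,q_2\in F$ such that

$$e=w-c(q_1-q_2)\quad\text{satisfies}\quad\|e-w'\|\le\varepsilon.$$

Choose $t>0$ with $t(1+c)\le1$ and $tc\|q_1\|\le1$, and set $q=tcq_1\in F$. Then $q+te=tw+tcq_2\in K$. Thus $K'=K-q$ contains $se$ for $0\le s\le t$.

Put $z_n=x_n-q$. For $0<\lambda<1$, define

$$\psi_n(\lambda)=\max_{v\in K'/\lambda}\big(2\langle z_n,v\rangle-\|v\|^2\big).$$

The maximizer $v_n$ is the metric projection of $z_n$ onto $K'/\lambda$. Hence $\|v_n\|\le M$ and $0\le\psi_n(\lambda)\le M^2$.

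The point $u_n=q+\lambda v_n$ minimizes

$$f_n(u)=\lambda\|u-x_n\|^2+(1-\lambda)\|u-q\|^2$$

over $K$, and the minimum is $a_n=\lambda\|z_n\|^2-\lambda^2\psi_n(\lambda)$. We have

$$f_{n+1}(S_nu)\le(1+\eta_n)f_n(u),\qquad f_n(u)\ge a_n+\|u-u_n\|^2\qquad(u\in K).$$

By Lemma 3, both $a_n$ and $\|z_n\|$ converge, so $\psi(\lambda)=\lim_n\psi_n(\lambda)$ exists. Moreover, for $n>m$,

$$\|S_{n-1}\cdots S_mu_m-u_n\|^2\le a_m\prod_{j\ge m}(1+\eta_j)-a_n.$$

The right side tends to $0$ as $m\to\infty$, uniformly in $n>m$. The trajectory starting at $u_m$ converges weakly to a point of $F$. Hence all weak cluster points of $\{u_n\}$ belong to $F$, and those of $\{v_n\}$ belong to $V$.

For $0<s\le t$, convexity gives

$$v_n+se\in K'/\lambda+K'/\lambda=K'/(\lambda/2).$$

Consequently,

$$\psi_n(\lambda/2)-\psi_n(\lambda)\ge2s\langle z_n-v_n,e\rangle-s^2\|e\|^2.$$

Pass to a subsequence along which $x_n\rightharpoonup y$ and $v_n\rightharpoonup v$. Since $q+v\in V$ is orthogonal to $w'$ and has norm at most $M+1$,

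$$\psi(\lambda/2)-\psi(\lambda)\ge2s\big(\langle y,e\rangle-(M+1)\varepsilon\big)-s^2\|e\|^2. \tag{5}$$

The right side does not depend on $\lambda$, and $\psi$ is bounded. Summing (5) over $\lambda=2^{-j}$ shows that the right side is nonpositive. Divide by $s$ and let $s\to0$ to obtain $\langle y,e\rangle\le(M+1)\varepsilon$. Letting $\varepsilon\to0$ proves (4). □

We now describe the general iteration. Let $J$ be a finite or countable index set, and let $G$ be the additive semigroup of finitely supported functions $g:J\to\{0,1,2,\dots\}$. We fix the following data.

**(a)** Constants $k_m^{(i)}\ge1$, with $k_0^{(i)}=1$ and $k_m^{(i)}\to1$ as $m\to\infty$, such that

$$\sum_{i\in J}\sup_m\big(k_m^{(i)}-1\big)<\infty.$$

This sum is automatically finite when $J$ is finite. Put

$$\ell(g)=\prod_ik^{(i)}_{g(i)},\qquad L_r=\prod_i\sup_{m\ge r}k_m^{(i)},\qquad L=L_1.$$

Then $\ell(g)\le L$, and $L_r\to1$ by dominated convergence.

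**(b)** Finitely supported probability vectors $\mu_n$ on $G$ such that

$$\sum_n\sum_g\mu_n(g)(\ell(g)-1)<\infty.$$

We assume either that each $\mu_n$ is carried by $0$ and at most one other point, or that $\inf_n\mu_n(0)>0$. Put $w_n(g)=\mu_n(0)\mu_n(g)$.

A *system* consists of a Hilbert space $H$, a closed convex set $C$, and commuting mappings $T_i:C\to C$, $i\in J$, such that $T_i^m$ is $k_m^{(i)}$-Lipschitzian and $F=\bigcap_iF(T_i)\ne\emptyset$. Its steps are

$$S_n=\sum_g\mu_n(g)T^g,\qquad T^g=\prod_iT_i^{g(i)}. \tag{6}$$

Iteration (1) is a case of the first alternative in (b). We call a system *convergent* if every trajectory converges weakly to a point of $F$. The criterion will be

$$\sum_n\sum_gw_n(g)\,\Big|\sum_ig(i)\theta_i\Big|_{\mathbb T}^2=\infty\qquad\text{for every nonzero }\theta\in(\mathbb R/\mathbb Z)^J. \tag{R}$$

Taking $\theta$ with a single nonzero coordinate shows that (R) implies

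$$\sum_n\ \sum_{g(i)\ge1}w_n(g)=\infty\qquad(i\in J). \tag{7}$$

An index $i$ is *regularly used* if, for some $r$,

$$\liminf_{n\to\infty}\ \sum_{m=n}^{n+r}\ \sum_{g(i)\ge1}w_m(g)>0.$$

For (1) with $m_n\ge1$ and $\alpha_n\in[\delta,1-\delta]$, $\delta>0$, this means that $i$ occurs with bounded gaps.

Set $\eta_n=\sum_g\mu_n(g)(\ell(g)^2-1)$ and $\Lambda^2=\prod_n(1+\eta_n)<\infty$. Each $S_n$ is $\sqrt{1+\eta_n}$-Lipschitzian. For $u\in C$ and $z\in H$,

$$\sum_g\mu_n(g)\|T^gu-z\|^2=\|S_nu-z\|^2+V_n(u), \tag{8}$$

where

$$V_n(u)=\tfrac12\sum_{g,g'}\mu_n(g)\mu_n(g')\|T^gu-T^{g'}u\|^2.$$

There is a constant $c_0$ such that

$$\sum_gw_n(g)\|u-T^gu\|^2\le V_n(u)\le c_0\sum_gw_n(g)\|u-T^gu\|^2. \tag{9}$$

The lower bound retains only the pairs containing $0$, and it is an equality under the first alternative in (b). Under the second, take $z=u$ in (8) and $c_0=1/\inf_n\mu_n(0)$.

**Lemma 6.** *Assume (R). If $y\in C$ and $\sum_{n,g}w_n(g)\|y-T^gy\|^2<\infty$, then $y\in F$.*

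*Proof.* The orbit of $y$ is bounded because $F\neq\emptyset$. Let $\mathbf M$ be an invariant mean on the commutative semigroup $G$. The expression $\mathbf M_c\langle T^{a+c}y,T^{b+c}y\rangle$ depends only on $a-b$ and defines a positive definite function on the group $G-G$. By Bochner's theorem, there is a finite measure $\nu$ on $(\mathbb R/\mathbb Z)^J$ such that

$$\int4\sin^2\Big(\pi\sum_ig(i)\theta_i\Big)\,d\nu(\theta)=\mathbf M_c\|T^{c+g}y-T^cy\|^2\le L^2\|y-T^gy\|^2.$$

Multiply by $w_n(g)$ and sum. By (R), $\nu$ is concentrated at $0$. Thus

$$\inf_c\|T^cT_iy-T^cy\|=0\qquad(i\in J).$$

By (7) and the hypothesis, $\inf_{g(j)\ge1}\|y-T^gy\|=0$ for each $j$. Also,

$$\|y-T^{g_1+\dots+g_s}y\|\le L\sum_{t=1}^s\|y-T^{g_t}y\|.$$

It follows that $\inf_{g\ge c}\|y-T^gy\|=0$ for every $c\in G$. For $g\ge c$,

$$\|T_iy-y\|\le(1+L)\|y-T^gy\|+L\|T^cT_iy-T^cy\|.$$

Taking the infimum first over $g$ and then over $c$ gives $T_iy=y$. □

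Write $O(u)=\{T^gu:g\in G\}$.

**Lemma 7.** *Let $\{x_n\}$ be a trajectory of a system.*

(I) *The limit $\lim\|x_n-p\|$ exists for $p\in F$, and $\sum V_n(x_n)<\infty$.*

(II) *There are $\delta_n\to0$ with the following property. Call $(n,g)$ good if $\|x_n-T^gx_n\|^2+\ell(g)-1\le\delta_n$, and bad otherwise. Then $\sum_{(n,g)\text{ bad}}w_n(g)<\infty$.*

(III) *For all $m,n$ and $g$,*

$$d(x_{n+1},O(x_n))^2\le V_n(x_n), \tag{10}$$

$$d(x_{n+1},O(x_m))^2\le(1+\eta_n)\,d(x_n,O(x_m))^2+\sup_{u\in O(x_m)}V_n(u), \tag{11}$$

$$\|x_n-T^gx_n\|\le(1+L)\,d(x_n,O(x_m))+L\|x_m-T^gx_m\|. \tag{12}$$

*Proof.* By (8),

$$\|x_{n+1}-p\|^2+V_n(x_n)\le(1+\eta_n)\|x_n-p\|^2.$$

This and Lemma 3 give (I). By (I), (9) and (b), the numbers

$$t_n=\sum_gw_n(g)\big(\|x_n-T^gx_n\|^2+\ell(g)-1\big)$$

are summable. Any positive $\delta_n\to0$ with $\sum t_n/\delta_n<\infty$ prove (II).

Taking $z=x_{n+1}$ in (8) gives

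$$\min_{g:\,\mu_n(g)>0}\|T^gu-x_{n+1}\|^2\le(1+\eta_n)\|u-x_n\|^2+V_n(u).$$

This yields (10) and (11). Finally, commutativity gives $\|u-T^gu\|\le L\|x_m-T^gx_m\|$ for $u\in O(x_m)$, and (12) follows by the triangle inequality. □

We say that a subsequence $\{x_{n_k}\}$ *returns along* $i$ if there are $h_k\in G$ with

$$h_k(i)\ge1,\qquad\ell(h_k)\to1,\qquad\|x_{n_k}-T^{h_k}x_{n_k}\|\to0.$$

Since the mappings $T^{h_k}$ vary with $k$, demiclosedness does not apply to such a subsequence. The next lemma replaces it.

**Lemma 8.** *Let $\{x_n\}$ be a trajectory of a system, and let $B$ be the set of indices $i$ for which $T_i$ is affine.*

(I) *Suppose that $x_{n_k}\rightharpoonup y$ and that $\{x_{n_k}\}$ returns along every index of a set $A$. If all systems whose mappings with indices in $A\cup B$ are affine are convergent, then $y\in\operatorname{aff}F$.*

(II) *Assume (R). If all weak cluster points of $\{x_n\}$ lie in $\operatorname{aff}F$, then $\{x_n\}$ converges weakly to a point of $F$.*

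*Proof.* Translate so that $0\in F$, and put $V=\operatorname{aff}F$. We begin with a construction used in both parts.

Let $\{x_{n_k}\}$ return along each $i\in A$, with exponents $h_k^i$. Any sequence $a_k\in G$ defines a mapping $[T^{a_k}]$ of $\widetilde C$ by $[u_k]\mapsto[T^{a_k}u_k]$, and all these mappings commute. In particular, each $T_i$ extends to a mapping $\widetilde T_i$ with the same constants, which is affine if $T_i$ is.

The mappings $R_i=[T^{h_k^i}]$ are nonexpansive. Therefore

$$K=\bigcap_{i\in A}F(R_i)\qquad(K=\widetilde C\text{ if }A=\emptyset)$$

is closed, convex and invariant under every $[T^{a_k}]$. It contains $F$ and $\xi=[x_{n_k}]$.

Fix $i\in A$, and let $\epsilon_i\in G$ be the $i$th unit vector. For each $r\ge1$, the restriction of $\widetilde T_i$ to $K$ equals $[T^{rh_k^i+\epsilon_i}]$ and has inverse $[T^{(r+1)h_k^i-\epsilon_i}]$. Every nonzero coordinate of these exponents is at least $r$, so both mappings are $L_r$-Lipschitzian. Letting $r\to\infty$ shows that $\widetilde T_i$ is an isometry of $K$ onto itself. By strict convexity of the norm, it is affine on $K$.

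(I) The restrictions of the $\widetilde T_i$ to $K$ form a system, which is convergent by hypothesis. Let $F'\supset F$ be its common fixed point set.

We claim that $\pi F'\subset F$. If $\zeta\in F'$ and $u=\pi\zeta$, then

$$\|\zeta-u\|^2+\|u-T_i^mu\|^2=\|\zeta-T_i^mu\|^2\le(k_m^{(i)})^2\|\zeta-u\|^2.$$

Hence $T_i^mu\to u$, and continuity gives $T_iu=u$. This proves the claim.

It follows that $y-P_Vy$ is orthogonal to $V'=\operatorname{aff}F'$. Since $V\subset V'$, we obtain $P_{V'}y=P_Vy$. Apply Lemma 5 in $\widetilde H$, to the original trajectory and the sets $F'\subset K\subset\widetilde C$, with $w=\xi$. As $\pi\xi=y$,

$$0\ge\langle y-P_Vy,\xi\rangle=\langle y-P_Vy,y\rangle=\|y-P_Vy\|^2.$$

(II) By Lemmas 4 and 7, $x_n\rightharpoonup y\in V$. Fix $i$. By (7) and Lemma 7(II), some subsequence returns along $i$. Use the construction above with $A=\{i\}$.

For $r\ge1$, choose $\xi_r\in K$ with $\widetilde T_i^r\xi_r=\xi$, and put $y_r=\pi\xi_r\in C$. The isometry $\widetilde T_i|_K$ fixes $F$. Thus $\|\xi_r\|=\|\xi\|$ and $\langle\xi_r,p\rangle=\langle\xi,p\rangle$ for $p\in F$. Consequently $P_Vy_r=y$, and

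$$\|y_r\|^2=\|y\|^2+\|y_r-y\|^2.$$

The inequality $\|\xi-T_i^ry_r\|\le k_r^{(i)}\|\xi_r-y_r\|$ now becomes

$$\|y-T_i^ry_r\|^2+\|y_r-y\|^2\le\big((k_r^{(i)})^2-1\big)\big(\|\xi\|^2-\|y_r\|^2\big)\longrightarrow0.$$

The powers of $T_i$ are uniformly Lipschitzian, so $T_i^ry\to y$. Hence $T_iy=y$. □

**Theorem 9.** *Under (a) and (b), the following are equivalent.*

(i) *Condition (R) holds.*

(ii) *Every system of rotations of $\mathbb R^2$ about the origin is convergent.*

(iii) *A system is convergent whenever, for all but finitely many $i$, the mapping $T_i$ is affine or the index $i$ is regularly used.*

*In particular, if $J$ is finite, (R) is necessary and sufficient for all systems to be convergent.*

*Proof.* Clearly (iii) implies (ii).

Suppose that (R) fails for some $\theta\ne0$. Identify $\mathbb R^2$ with $\mathbb C$, and let $T_j$ be the rotation through $2\pi\theta_j$. Then $F=\{0\}$, and $S_n$ is multiplication by a number $s_n$. By (8) and (9),

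$$\sum_n(1-|s_n|^2)=\sum_nV_n(1)<\infty.$$

Thus $\prod_{n\ge N}|s_n|>0$ for large $N$, and (ii) fails.

It remains to prove that (i) implies (iii). Let $E$ be the set of indices of nonaffine mappings. Steps 1–4 treat finite $E$, by induction on its cardinality, simultaneously for all systems.

*Step 1: the affine terms.* Let $G_0=\{g\in G:g|_E=0\}$, and define

$$D=\Big\{u\in C:\ \sum_n\sum_{g\in G_0}w_n(g)\|u-T^gu\|^2<\infty\Big\}.$$

This set is convex, contains $F$, and is invariant under each $T_i$. Its closure $\overline D$ has the same properties.

For $g\in G_0$, the affine mapping $T^g$ commutes with every step. Hence every trajectory satisfies

$$\|x_m-T^gx_m\|\le\Lambda\|x_n-T^gx_n\|\qquad(m\ge n,\ g\in G_0). \tag{13}$$

The function $u\mapsto\|u-T^gu\|$ is convex and continuous, so it is weakly lower semicontinuous. Thus (13) remains true with $x_m$ replaced by any weak cluster point of the trajectory. By (9) and Lemma 7(I), all weak cluster points lie in $D$.

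If $E=\emptyset$, then $D=F$ by Lemma 6, and Lemma 8(II) proves convergence. Suppose from now on that $E\ne\emptyset$ and that systems with fewer nonaffine mappings are convergent.

*Step 2: approximate returns.* Consider a trajectory starting at $z\in D$. The set $Z=\bigcup_mO(x_m)$ is bounded and invariant under every $T^g$. By (13),

$$\|u-T^gu\|\le L\Lambda\|z-T^gz\|\qquad(u\in Z,\ g\in G_0).$$

Let $\mathcal N$ be the set of times $n$ for which some pair $(n,g)$ with $g\notin G_0$ is good. It is infinite by (7) and Lemma 7(II). For $n\notin\mathcal N$, inequality (9) gives $\sup_ZV_n\le b_n$, where

$$b_n=c_0L^2\Lambda^2\sum_{g\in G_0}w_n(g)\|z-T^gz\|^2+c_0(\operatorname{diam}Z)^2\sum_{g:\,(n,g)\text{ bad}}w_n(g).$$

The sequence $\{b_n\}$ is summable.

For large $n$, let $m=m(n)$ be the last element of $\mathcal N$ before $n$. Choose $h_n\notin G_0$ such that $(m,h_n)$ is good. Since $m(n)\to\infty$, (10) and (11) give

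$$d(x_n,O(x_m))^2\le\Lambda^2\Big(V_m(x_m)+\sum_{s>m}b_s\Big)\longrightarrow0.$$

By (12), $\|x_n-T^{h_n}x_n\|\to0$. Also $\ell(h_n)\to1$.

*Step 3: trajectories in $\overline D$.* Since $E$ is finite, every weakly convergent subsequence of the trajectory in Step 2 has a further subsequence returning along a fixed $j\in E$. Lemma 8(I), with $A=\{j\}$, and the induction hypothesis place its limit in $\operatorname{aff}F$. By Lemma 8(II), the trajectory converges weakly to a point of $F$.

Trajectories starting at the same time from $z$ and $z'$ remain within $\Lambda\|z-z'\|$ of each other. Therefore all weak cluster points of a trajectory starting in $\overline D$ lie in $F$. Such a trajectory also converges weakly to a point of $F$.

*Step 4: arbitrary trajectories.* Step 3 allows us to apply Lemma 5 with $K=\overline D$. By Step 1, all weak cluster points of any trajectory lie in $K$, and hence in $\operatorname{aff}F$. Lemma 8(II) completes the induction.

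*Step 5: regularly used indices.* Now consider any system as in (iii), and let $A$ be the set of regularly used indices. Fix $i\in A$. By Lemma 7(II), for all large $n$ there is a good pair $(m,h)$ with $h(i)\ge1$ and $1\le n-m\le r+1$, where $r$ depends only on $i$. By (10),

$$d(x_{s+1},O(x_m))\le L\,d(x_s,O(x_m))+V_s(x_s)^{1/2}.$$

Using this at most $r+1$ times gives $d(x_n,O(x_m))\to0$. By (12), the whole trajectory returns along $i$.

The hypothesis of Lemma 8(I) holds by Steps 1–4, because $A\cup B$ has finite complement in $J$. The two parts of Lemma 8 now give convergence. □

**Corollary 10.** *Let $T_1,\dots,T_d:C\to C$ be commuting nonexpansive mappings with a common fixed point. Let $\alpha_n\in[0,1]$, and let $\{i_n\}$ be any order such that*

$$\sum_{n:\ i_n=i}\alpha_n(1-\alpha_n)=\infty\qquad(1\le i\le d).$$

*Then $x_{n+1}=(1-\alpha_n)x_n+\alpha_nT_{i_n}x_n$ converges weakly to a common fixed point.*

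*More generally, let the commuting mappings be asymptotically nonexpansive, with $\sum_n\alpha_n(k_{m_n}^{(i_n)}-1)<\infty$. Then (2) is necessary and sufficient for every trajectory of (1), for every such family, to converge weakly to a common fixed point.*

*Proof.* For (1), the series in (R) is the sum over $i$ of the series in (2), evaluated at $\theta_i$. □

For instance, suppose that $\alpha_n\in[\delta,1-\delta]$, that the order is fair, and that the $s$th visit to each index uses the power $a_s$. Then (2) holds for $a_s=s$, for $a_s=s^2$, and for the sequence of primes. For rational $\theta$ this is elementary, and for irrational $\theta$ it follows from the equidistribution theorems of Weyl and Vinogradov. It fails for $a_s=2^s$. If also $\sum_i\sum_m(k_m^{(i)}-1)<\infty$, as in [2], the three positive examples apply to countable commuting families in which all but finitely many indices have bounded gaps.

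For first powers, commutativity can be weakened and strict pseudocontractions can be included.

**Theorem 11.** *Let $\{T_i\}_{i\in J}$ be a finite or countable family of $\kappa$-strict pseudocontractions of $C$ with $F=\bigcap_iF(T_i)\ne\emptyset$. Suppose that*

$$T_j(F(T_i))\subset F(T_i)\qquad(i,j\in J),$$

*as is the case for commuting mappings. Let $\alpha_n\in[\delta,1-\kappa-\delta]$ for some $\delta>0$. Let $\{i_n\}$ be fair, with all but finitely many indices having bounded gaps. Then $x_{n+1}=(1-\alpha_n)x_n+\alpha_nT_{i_n}x_n$ converges weakly to a point of $F$.*

*Proof.* Put $B_n=I-T_{i_n}$ and $S_n=I-\alpha_nB_n$. By (3),

$$\|S_nu-S_nv\|^2\le\|u-v\|^2-\alpha_n(1-\kappa-\alpha_n)\|B_nu-B_nv\|^2. \tag{14}$$

Thus the steps are nonexpansive, $B_nx_n\to0$, and $x_{n+1}-x_n\to0$. It suffices to show that all weak cluster points lie in $\operatorname{aff}F$. Lemma 4 then gives weak convergence, and fairness and Lemma 2 put the limit in $F$.

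First suppose that only finitely many $T_i$ differ from the identity, and use induction on their number. If there are none, the assertion is trivial. Otherwise, $x_n$ equals the iterate at the next time when a nonidentity mapping is used. By Lemma 2, each weak cluster point therefore lies in $K=F(T_j)$ for some nonidentity $T_j$. This set is closed, convex and invariant, and the restricted family has fewer nonidentity members. Lemma 5 puts the cluster point in $\operatorname{aff}F$.

In general, let $K$ be the intersection of the sets $F(T_i)$ over the indices with bounded gaps. Since $B_nx_n\to0$ and $x_{n+1}-x_n\to0$, all weak cluster points lie in $K$. On $K$, only finitely many mappings differ from the identity. Apply the first case and Lemma 5. □

For uniformly averaged mappings, even a countable family needs no assumption on gaps.

**Theorem 12.** *Let $\{T_i\}_{i\in J}$ be countably many commuting $\rho$-averaged mappings of $C$, with the same $\rho>0$ and a common fixed point. If $\alpha_n\in[0,1]$ and $\sum_{n:\,i_n=i}\alpha_n=\infty$ for each $i$, then $x_{n+1}=(1-\alpha_n)x_n+\alpha_nT_{i_n}x_n$ converges weakly to a common fixed point.*

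*Proof.* Inequality (14) holds with $\kappa=-\rho$. Hence $\sum\alpha_n\|B_nx_n\|^2<\infty$, and $\liminf_m\|x_m-T_ix_m\|=0$ for each $i$. For $u\in C$, we have

$$\|B_nu\|^2\le(1+\rho)\|B_nu-B_nx_n\|^2+(1+\rho^{-1})\|B_nx_n\|^2.$$

Together with (14), this gives

$$\begin{aligned}(1-\alpha_n)\|u-x_{n+1}\|^2+\alpha_n\|T_{i_n}u-x_{n+1}\|^2&=\|S_nu-S_nx_n\|^2+\alpha_n(1-\alpha_n)\|B_nu\|^2\\&\le\|u-x_n\|^2+(1+\rho^{-1})\alpha_n\|B_nx_n\|^2.\end{aligned}$$

Therefore, for $n\ge m$,

$$d(x_n,O(x_m))^2\le(1+\rho^{-1})\sum_{s\ge m}\alpha_s\|B_sx_s\|^2.$$

Inequality (12), with $L=1$, now shows that $\|x_n-T_ix_n\|\to0$ for each $i$. Apply Lemmas 2 and 4. □

By Theorems 9 and 12, the triangular order with first powers and $\alpha_n=1/2$ works for commuting affine nonexpansive families and for commuting firmly nonexpansive families, whenever there is a common fixed point. The next example shows that commutativity cannot be omitted from Theorem 9.

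**Example 13.** *There are linear isometries $T_1,T_2,\dots$ of $\ell^2$ and a starting point for which $x_{n+1}=\frac12(x_n+T_{i_n}x_n)$, in the triangular order, does not converge weakly.*

Fix a large integer $k_0$ and orthonormal vectors $q$ and $e_k$, $k\ge k_0-1$. Let $U(a,b;\varphi)$ rotate the plane spanned by orthonormal vectors $a,b$ through $\varphi$, from $a$ towards $b$, and fix its orthogonal complement. A mapping *of type* $(a,b,\varphi)$ is $T=U(a,b;2\varphi)$. It satisfies

$$\big\|\tfrac12(I+T)z-U(a,b;\varphi)z\big\|\le\tfrac12\varphi^2\|z\|, \tag{15}$$

and the left side vanishes if $z\perp a,b$.

Put $\varphi_k=\pi/(2\cdot4^k)$. List the mappings in stages $k=k_0,k_0+1,\dots$. Stage $k$ consists of, in this order:

1. if $k$ is even, $8^k$ mappings of type $(e_k,q,2\pi/8^k)$;
2. one mapping of type $(e_{k-1},e_k,\varphi_k)$;
3. $4^k-1$ identity mappings;
4. one mapping of type $(e_{k-1},e_k,-\varphi_k)$.

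Sweep $m$ applies the first $m$ mappings. We assign it to the stage containing $T_m$.

Start at $x_1=z_1=e_{k_0-1}$. Define $z_n$ by replacing each averaged step with the corresponding rotation $U(a,b;\varphi)$. The rotations of a complete stage compose to the identity. By induction, the sweeps of stage $k$ start from $e_{k-1}$ and leave it fixed while the mappings in item 1 are introduced. They then turn it to $e_k$ in $4^k$ sweeps, and the last sweep fixes $e_k$.

In particular, $z_n\perp q$ at the end of every sweep. On the other hand, for even $k$, the first sweep of stage $k+1$ passes through $q$ after a quarter of the mappings in item 1 of stage $k$.

We estimate the errors (15) along $\{z_n\}$. Mappings of stage $k$ contribute only during sweeps of stages $k$ and $k+1$, since in later sweeps they meet vectors orthogonal to their planes.

- These two stages have $O(8^k)$ sweeps. Items 2 and 4 therefore contribute $O(8^k16^{-k})=O(2^{-k})$.
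- For even $k$, item 1 contributes nothing during the first $8^k$ sweeps of stage $k$. There are only $O(4^k)$ other sweeps in the two stages, because $k+1$ is odd. Each contributes $O(8^{-k})$, giving another $O(2^{-k})$.

For large $k_0$, the total error is less than $1/4$. As the averaged steps are nonexpansive, $\|x_n-z_n\|<1/4$ for all $n$. Hence $\langle x_n,q\rangle$ is infinitely often greater than $3/4$ and infinitely often less than $1/4$.

This is the algorithm of [2, Theorem 10], with the linear operator and the entire second family equal to the identity. The solution set contains $0$, so the example disproves that theorem. The estimate (57) in its proof concerns only the times at which the index $i$ is visited.

**Remark 14.** Two extensions remain undecided here. One is Theorem 9 for arbitrary countable commuting families, without the restriction in (iii). The other is its analogue for asymptotically $\kappa$-strict pseudocontractions with $\kappa>0$ and unbounded powers. Our positive results concern the common fixed point iteration; the additional step of a general split problem need not preserve their commutativity or invariance hypotheses.

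## References

[1] Y. Censor and T. Elfving, "A multiprojection algorithm using Bregman projections in a product space," *Numerical Algorithms*, vol. 8, pp. 221–239, 1994.

[2] W.-Q. Deng, "The split feasibility problems for countable families of asymptotically strict pseudocontractions," *Abstract and Applied Analysis*, vol. 2013, Article ID 817943, 2013.

[3] I. Amemiya and T. Ando, "Convergence of random products of contractions in Hilbert space," *Acta Scientiarum Mathematicarum (Szeged)*, vol. 26, pp. 239–244, 1965.

[4] R. E. Bruck, "Random products of contractions in metric and Banach spaces," *Journal of Mathematical Analysis and Applications*, vol. 88, pp. 319–332, 1982.

[5] J. M. Dye and S. Reich, "Unrestricted iterations of nonexpansive mappings in Hilbert space," *Nonlinear Analysis*, vol. 18, pp. 199–207, 1992.

[6] F. E. Browder, "Convergence theorems for sequences of nonlinear operators in Banach spaces," *Mathematische Zeitschrift*, vol. 100, pp. 201–225, 1967.

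[7] R. Eskandari and M. S. Moslehian, "Convergence of random products of projections under infinite-periodic selections," arXiv:2609.13957, 2026.

[8] S. Reich, "Weak convergence theorems for nonexpansive mappings in Banach spaces," *Journal of Mathematical Analysis and Applications*, vol. 67, pp. 274–276, 1979.

[9] J. Schu, "Weak and strong convergence to fixed points of asymptotically nonexpansive mappings," *Bulletin of the Australian Mathematical Society*, vol. 43, pp. 153–159, 1991.

[10] K.-K. Tan and H. K. Xu, "Fixed point iteration processes for asymptotically nonexpansive mappings," *Proceedings of the American Mathematical Society*, vol. 122, pp. 733–739, 1994.

[11] T. H. Kim and H. K. Xu, "Convergence of the modified Mann's iteration method for asymptotically strict pseudo-contractions," *Nonlinear Analysis*, vol. 68, pp. 2828–2836, 2008.

[12] S. Ishikawa, "Common fixed points and iteration of commuting nonexpansive mappings," *Pacific Journal of Mathematics*, vol. 80, pp. 493–501, 1979.

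[13] S. Atsushiba and W. Takahashi, "Approximating common fixed points of two nonexpansive mappings in Banach spaces," *Bulletin of the Australian Mathematical Society*, vol. 57, pp. 117–127, 1998.

[14] T. Suzuki, "Strong convergence theorems for infinite families of nonexpansive mappings in general Banach spaces," *Fixed Point Theory and Applications*, vol. 2005, pp. 103–123, 2005.

[15] B. Host, J.-F. Méla, and F. Parreau, "Non singular transformations and spectral analysis of measures," *Bulletin de la Société Mathématique de France*, vol. 119, pp. 33–90, 1991.

[16] W. Takahashi, "A nonlinear ergodic theorem for an amenable semigroup of nonexpansive mappings in a Hilbert space," *Proceedings of the American Mathematical Society*, vol. 81, pp. 253–256, 1981.

[17] P. R. Chernoff, "Note on product formulas for operator semigroups," *Journal of Functional Analysis*, vol. 2, pp. 238–242, 1968.

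[18] S. Heinrich, "Ultraproducts in Banach space theory," *Journal für die reine und angewandte Mathematik*, vol. 313, pp. 72–104, 1980.
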